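# Exact Delay-Power-CSIT Quality Tradeoff of OFDM Systems without Feedback in the Large Delay Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-delay power-delay tradeoff, over all causal codes, of an OFDM link with imperfect transmitter channel state information (CSIT), bursty arrivals and circuit power. The link has i.i.d. Rayleigh block fading on independent subbands, long slots, an informed receiver, in-order delivery and no feedback. We prove that the least power at average delay $D$ is
$$P_\infty+\kappa\sqrt{V/(2D)}+o(D^{-1/2}).$$
Here $P_\infty$ is the ergodic minimum power, $\kappa$ is the marginal power per unit rate, and $V$ is the variance of the mutual information left unexplained by the CSIT. As the CSIT error vanishes, the coefficient becomes proportional to its standard deviation. The main step is a converse for arbitrary nonlinear, time-varying codes, based on a new extremal property of the running maximum of a random walk. The same converse shows that zero-error streaming without feedback, at gap $\delta$ to the capacity of a binary erasure channel with erasure probability $p_e$, has least average in-order delay $(1+o(1))p_e(1-p_e)/(2\delta^2)$. Random tree codes attain both limits.

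## I. Introduction

A transmitter can save power by tolerating delay. Under perfect CSIT, Berry and Gallager [2] showed that the power in excess of the ergodic minimum is at least of order $D^{-2}$, and Neely [3] attained this order up to logarithmic factors. Lau and Koh [1] asked how CSIT quality and circuit power enter the tradeoff. They analyzed a backpressure algorithm with a fixed packet error rate and ACK/NAK feedback at small delay. In all these works, a packet is decoded from the slot in which it is sent. Under imperfect CSIT this is a restriction, because a receiver can accumulate information over many slots. Protocols that do so with the help of feedback are studied in [4].

Without feedback, the natural scheme is a tree code, in which every transmission depends on all earlier data [5], [6]. Its delay on erasure channels is analyzed in [7], [8]. Converse results for streaming cover error exponents [5], diversity [9] and moderate deviations [10], but these do not determine the average delay. Joshi, Kochman and Wornell [11] optimized a delay exponent over linear codes that always combine an entire prefix of the data, and conjectured that this restriction costs nothing. We know of no earlier lower bound over all codes that matches the average delay of a tree code.

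We ask for the best tradeoff among delay, power and CSIT quality that any code can achieve when the channel estimate is the transmitter's only information about the link. There are three obstacles.

- **No Queueing Recursion for a General Code:** A tree decoder catches up at renewal times. A general code may use layers, lagged parities or data-dependent power, and may release old bits while new ones remain unresolved.

- **Coupling of CSIT and Power Control:** The transmitter can buffer against the fluctuations it observes. Through its power, it also influences the variance of those it does not observe.

- **Exact Constant for the Average Delay:** At gap $\delta$ to capacity, the undelivered *information* of a tree code is of order $1/\delta$, whereas the number of undelivered *bits* is of order $1/\delta^2$. Counting information therefore misses even the order of the delay.

Our approach is to follow the *wasted information* of a code, namely the capacity offered by the channel minus the information received. We show that the delay bounds the sensitivity of the received information to past channel gains. We then prove that, for a given rate of waste, this sensitivity is asymptotically smallest when the waste is the running maximum of a random walk. This is exactly the waste of a tree code. Achievability follows known lines [5]–[8], and the contribution is the matching converse.

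**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $L$, $N$ | number of subbands; symbols per subband per slot |
| $\sigma_e^2$ | CSIT error variance |
| $N\lambda$ | mean number of arriving bits per slot |
| $A_t$, $R_t$, $U_t$ | arrived, delivered and outstanding bits, divided by $N$ |
| $P_\infty$, $\kappa$, $V$ | ergodic minimum power; price of rate; residual variance |
| $W_t$ | wasted information |
| $\bar d$, $\bar g$ | average delay; average power |

## II. System Model

This section specifies the channel, the source, the admissible codes and the power cost. Logarithms are to base 2.

### A. Fading Channel Model and Imperfect CSIT Model

Write $u=(t,l)$ for subband $l\le L$ of slot $t$. The input $X_u\in\mathbb C^N$ produces
$$Y_u=H_uX_u+Z_u,\qquad Z_u\sim\mathcal{CN}(0,I_N).$$

**Assumption 1 (Imperfect CSIT).** We have $H_u=\widehat H_u+\Delta H_u$, where $\widehat H_u\sim\mathcal{CN}(0,1-\sigma_e^2)$, $\Delta H_u\sim\mathcal{CN}(0,\sigma_e^2)$ and $0<\sigma_e<1$. All estimates, errors and noises are independent. ∎

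### B. Bursty Source Model and Causal Codes

**Assumption 2 (Bursty Source).** At the start of slot $t$, $\lfloor NB_t\rfloor$ independent uniform bits arrive. The $B_t$ are i.i.d. in $[0,B_{\max}]$ with mean $\lambda>0$. The source is independent of the channel. ∎

Let $NA_t$ be the number of bits that have arrived by slot $t$.

**Definition 1 (Causal Code without Feedback).** A code with horizon $T$ may use independent common randomness $\omega$. The input in slot $t$ is any function of $\omega$ and of the estimates, arrival sizes and source bits up to slot $t$. The receiver knows $\omega$ and, causally, the estimates, gains, arrival sizes and outputs. At the end of each slot it may append bits to its output string, whose length is then $NR_t\le NA_t$. An error occurs if the final string is not a prefix of the source string. ∎

A *scheme* is a family of codes, one for each $(T,N)$, whose error probability tends to zero as $N\to\infty$ for each $T$. This is the long-slot limit that underlies outage models such as that of [1]. Write $\overline{\lim}$ for $\limsup_{T\to\infty}\limsup_{N\to\infty}$. With $U_t=A_t-R_t$, the average delay in slots is defined through Little's law:
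$$\bar d=\overline{\lim}\ \frac1{\lambda T}\sum_{t=1}^T\mathbb E U_t .$$

### C. Power Consumption Model

A slot with power vector $p\in[0,\infty)^L$ costs
$$g(p)=\sum_lp_l+P_{cct}\mathbf 1\{p\ne0\},\qquad P_{cct}\ge0 .$$
The average power is $\bar g=\overline{\lim}\,T^{-1}\sum_t\mathbb E\,g\big((\|X_{t,l}\|^2/N)_l\big)$. Let $D^*(P)$ be the infimum of $\bar d$ over schemes with $\bar g\le P$. Let $P^*(D)$ be the infimum of $\bar g$ over schemes with $\bar d\le D$.

## III. Ergodic Power Control with Tree Coding

We first define the constants in the tradeoff and then give a scheme that attains them.

### A. Preliminaries of Ergodic Power Control

For one slot, with estimate vector $\hat h$, put
$$c(p,\hat h)=\sum_l\mathbb E\big[\log(1+p_l|H_l|^2)\mid\hat h\big],\qquad v(p,\hat h)=\sum_l\operatorname{Var}\big[\log(1+p_l|H_l|^2)\mid\hat h\big].$$
For a price $k>0$, let $p^{(k)}(\hat h)$ minimize $g(p)-k\,c(p,\hat h)$. For $\delta\ge0$, let $k_\delta$ solve $\mathbb E\,c(p^{(k)}(\widehat H),\widehat H)=\lambda+\delta$. Define
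$$\kappa=k_0,\qquad p^*=p^{(\kappa)},\qquad P_\infty=\mathbb E\,g(p^*(\widehat H)),\qquad V=\mathbb E\,v(p^*(\widehat H),\widehat H).\tag{1}$$
Finally, let $\Phi(p,\hat h)\ge0$ be the excess of $g(p)-\kappa c(p,\hat h)$ over its minimum in $p$.

**Lemma 1 (Properties of the Ergodic Policy).**

(a) The minimizer $p^{(k)}(\widehat H)$ is almost surely unique, with entries at most $k\log e$. The price $k_\delta$ exists, is unique, and is continuous and increasing in $\delta$.

(b) The policy $p^{(k_\delta)}$ uses average power at most $P_\infty+k_\delta\delta$. Its mean value of $v$ tends to $V>0$ as $\delta\to0$.

(c) Given $\hat h$, the sixth central moment of $\log(1+p_l|H_l|^2)$ is bounded uniformly in $(p,\hat h)$.

(d) For each $\varepsilon>0$ there is $K_\varepsilon$ such that every random power vector $p$ satisfies
$$\mathbb E\big|v(p,\widehat H)-v(p^*(\widehat H),\widehat H)\big|\le\varepsilon+K_\varepsilon\,\mathbb E\Phi(p,\widehat H).$$

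*Proof:* See Appendix A. ∎

### B. Buffered Tree Code

Fix $0<\delta<1$ and use the powers $p^{(k_\delta)}(\widehat H_t)$. Let $c_t$ be the resulting value of $c$, and put $a_\delta=(\lambda+\delta^{3/2})/(\lambda+\delta)$.

Arriving bits wait in a first-in first-out buffer. In slot $t$, up to $\lfloor Na_\delta c_t\rfloor$ of them are admitted to the encoder. Each subband sends a Gaussian codeword indexed by all bits admitted so far. Codewords are independent across slots, subbands and indices.

**Theorem 1 (Performance of the Buffered Tree Code).** As $\delta\to0$, this scheme has $\bar g\le P_\infty+k_\delta\delta$ and $\bar d\le(1+o(1))V/(2\delta^2)$.

*Proof:* See Appendix B. ∎

## IV. Delay-Power Tradeoff of Arbitrary Codes with Imperfect CSIT

We now show that no scheme has a smaller leading term. We extract a few properties shared by all codes, and then solve the extremal problem that they define.

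### A. Wasted Information

Fix a code and let $\mathbf b$ be the source string. Round the transmitted energies up to $P_u=\lceil\|X_u\|^2\rceil/N$, and write $P_t=(P_{t,l})_l$. Let $\mathcal S$ consist of $\omega$ and all arrival sizes, estimates and $P_u$ up to slot $T$.

Since there is no feedback, $(\mathbf b,\mathcal S)$ is independent of the CSIT errors and the noise. Given $\mathcal S$, the gains are therefore independent of each other and of $\mathbf b$.

**Definition 2 (Wasted Information).** For realizations $\mathcal S=s$ and $H=h$, put
$$C_u=\log(1+P_u|h_u|^2),\qquad I_t=\tfrac1N I(\mathbf b;Y^t\mid s,h),\qquad W_t=\sum_{u\text{ in slots}\le t}C_u-I_t .$$

**Lemma 2 (Properties of Wasted Information).**

(a) We have $0=W_0\le W_1\le\cdots$. Given $s$, $W_t$ depends only on the $C_u$ of slots up to $t$.

(b) Let $u$ lie in slot $t'\le t$. Raise $|h_u|^2$ by $\Delta\gamma$, and let $\Delta C$ and $\Delta I$ be the changes in $C_u$ and $I_t$. Then $0\le\Delta I\le\Delta C$, and
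$$\Delta I\le\Delta C\,\Pr[R_t<A_{t'}\mid s,h]+\Delta\gamma\,P_u\big(4\Pr[\text{error}\mid s,h]+N^{-1/2}\big)\log e.\tag{2}$$

(c) If $\bar g\le P_\infty+\kappa\delta$ and $\bar d<\infty$, then
$$\overline{\lim}\ \frac{\mathbb EW_T}{T}\le\delta,\qquad\overline{\lim}\ \frac1T\sum_t\mathbb E\Phi(P_t,\widehat H_t)\le\kappa\delta .$$

*Proof:* See Appendix C. ∎

Inequality (2) says that improving a past slot brings no information once the data sent in it have been delivered. Varying one channel use at a time is an idea familiar from the I-MMSE relation [12] and area theorems [13].

### B. The Delay-Waste Inequality

**Definition 3 (Monotone Family).** Take finitely many independent, centered, square-integrable variables, split into $n$ groups with sums $G_1,\dots,G_n$. A *monotone family* is a sequence of functions $0=w_0\le w_1\le\dots\le w_n$ in which $w_j$ depends only on the first $j$ groups and is nondecreasing and 1-Lipschitz in each variable. Its *total lag* is
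$$\Gamma(w)=\sum_{1\le i\le j\le n}\mathbb E\big[G_i^2-w_jG_i\big].$$

Let $Q$ be the standard Gaussian tail function. For $\mu>0$, put
$$\alpha(\mu)=\sum_{k\ge1}Q(\mu\sqrt k),\qquad\beta(\mu)=-\alpha'(\mu)>0 .$$
Since $\int_0^\infty Q(\sqrt t)\,dt=\frac12$, we have
$$\alpha(\mu)\ge\frac1{2\mu^2}-\frac12.\tag{3}$$

**Theorem 2 (Extremality of the Running Maximum).** Let each group consist of one standard Gaussian variable. For all $\mu,\varepsilon>0$ and all sufficiently large $n$, every monotone family satisfies
$$\Gamma(w)+(\beta+\varepsilon)\,\mathbb Ew_n\ge n(\alpha+\beta\mu-\varepsilon).\tag{4}$$

*Proof:* See Appendix D. ∎

The running maximum of the walk with steps $G_i+\mu$ has $\mathbb Ew_n=\mu n+O(1)$ and $\Gamma=\alpha n+O(1)$, so (4) is sharp. The proof cuts the walk at its maximum. It uses the Lipschitz property before the cut and monotonicity in time after it.

**Lemma 3 (Extension to Non-Gaussian Groups).** Every term of $\Gamma(w)$ is nonnegative, for any monotone family. Moreover, fix $K$, $L$ and a triple $(\mu,\varepsilon,n)$ for which Theorem 2 holds. There is $\eta>0$ such that
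$$\Gamma(w)+(\beta+\varepsilon)\,\mathbb Ew_n\ge n(\alpha+\beta\mu-2\varepsilon)\tag{5}$$
whenever, for some $m\ge1/\eta$, each group has at most $Lm$ variables, each variable has $L^6$ norm at most $K/\sqrt m$, and $|\mathbb EG_i^2-1|\le\eta$ for all $i$.

*Proof:* See Appendix E. ∎

### C. Delay Analysis for the OFDM Link

Applying Lemma 3 to the waste in successive windows gives the main result.

**Theorem 3 (Exact Tradeoff at Large Delay).** Under Assumptions 1 and 2, over all schemes without feedback as defined in Section II,
$$\lim_{P\downarrow P_\infty}(P-P_\infty)^2D^*(P)=\frac{\kappa^2V}{2}.$$
Equivalently,
$$P^*(D)=P_\infty+\kappa\sqrt{\frac V{2D}}+o(D^{-1/2})\qquad(D\to\infty).\tag{6}$$

*Proof:* See Appendix F. ∎

**Corollary 1 (Dependence on CSIT Quality).** Let $p^0(H)$ be the policy $p^*$ for $\sigma_e=0$, which is water-filling with an on-off threshold. Then
$$\lim_{\sigma_e\to0}\ \lim_{D\to\infty}\frac{\sqrt D\,\big(P^*(D)-P_\infty\big)}{\sigma_e}=\bigg(\mathbb E\sum_l\frac{p_l^0(H)^2}{|H_l|^2}\bigg)^{1/2}.$$

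*Proof:* See Appendix G. ∎

**Remark 1 (Interpretation of Results).**

- **Effects of CSIT quality:** Without feedback, every $\sigma_e\in(0,1)$ gives excess power of order $D^{-1/2}$. Under perfect CSIT the order is $D^{-2}$, up to logarithms [2], [3]. CSIT errors thus change the exponent of the tradeoff.

- **Effects of burstiness:** The arrival distribution enters (6) only through its mean. Fluctuations seen by the transmitter can be buffered at a delay of lower order, and queue-aware power control cannot improve the $D^{-1/2}$ term.

- **Effects of $P_{cct}$:** Circuit power acts only through the one-slot optimization that defines (1).

### D. Delay Analysis for the Erasure Channel

The argument also applies with one bit per slot and no long-slot limit. Consider a binary erasure channel with erasure probability $p_e\in(0,1)$. Suppose that $A_t=\lfloor\lambda t\rfloor$ bits have arrived by slot $t$, where $\lambda=1-p_e-\delta$.

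**Theorem 4 (Exact Delay on the Erasure Channel).** Let $D_{\rm BEC}(\delta)$ be the infimum of the average in-order delay over all causal zero-error codes without feedback, with common randomness allowed. Then
$$\lim_{\delta\downarrow0}\delta^2D_{\rm BEC}(\delta)=\frac{p_e(1-p_e)}2 .$$
The limit is attained by sending, in each slot, a uniformly random parity of all bits that have arrived.

*Proof:* See Appendix H. ∎

## V. Discussions

Theorem 4 establishes a counterpart of the conjecture in [11] for average delay near capacity: combining the entire prefix is asymptotically optimal, even against nonlinear codes. It does not settle that conjecture for delay exponents or at a fixed rate.

The two halves of Theorem 3 use the model differently. The converse conditions on all estimates and arrival sizes, so it remains valid if the transmitter knows them in advance. Achievability uses the receiver's knowledge of these quantities and places no limit on decoding complexity.

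The converse needs independent subbands and the absence of feedback, so it does not apply to the ACK/NAK link of [1]. Lemma 3 is proved by compactness and gives no rate for the remainder in (6).

## VI. Conclusion

For long-slot OFDM links with independent Rayleigh subbands, imperfect CSIT and no feedback, the excess power at large average in-order delay $D$ is asymptotic to $\kappa\sqrt{V/(2D)}$. CSIT-only power control, a buffer and a random tree code attain this value. The converse uses only monotonicity and sensitivity properties of wasted information, and it also gives the exact delay constant of the erasure channel.

## Appendix A: Proof of Lemma 1

*(a), (b).* Let $f(p,x)=\mathbb E\log(1+p|x+\Delta H|^2)$ for scalars $p,x\ge0$. It is strictly concave in $p$, with $\partial_pf<(\log e)/p$. For $p>0$ it is strictly increasing in $x$, by the stochastic ordering of noncentral chi-square laws.

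Hence $kf(p,x)-p$ has a unique maximizer $p^+(k,x)\le k\log e$. This maximizer is continuous and nondecreasing in $k$, and strictly increasing where positive. The maximum value $\phi_k(x)$ is nondecreasing in both arguments, and strictly increasing in $x$ where positive.

The policy uses $p^+$ on every subband if $\sum_l\phi_k(|\hat h_l|)>P_{cct}$, and is silent if the sum is smaller. For $P_{cct}>0$, equality has probability zero. For $P_{cct}=0$, equality forces $p^+=0$. This gives uniqueness, and almost sure continuity at each $k$.

By dominated convergence, the mean rate and the mean of $v$ are continuous in $k$. The mean rate runs from $0$ to $\infty$ and is strictly increasing where positive. This proves (a). Optimality at price $k_\delta$ gives
$$\mathbb Eg(p^{(k_\delta)})-k_\delta(\lambda+\delta)\le P_\infty-k_\delta\lambda .$$
Also $V>0$, because $\sigma_e>0$ and $p^*\neq0$ with positive probability.

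*(c).* For conditionally independent copies $H,H'$ of one gain,
$$\big|\log(1+p|H|^2)-\log(1+p|H'|^2)\big|\le\big|\log|H|^2-\log|H'|^2\big| .$$
The variable $H/\max(\sigma_e,|\hat h|)$ has a uniformly bounded density near zero and a uniform Gaussian tail. The right side therefore has a uniformly bounded sixth moment. In particular, $v\le v_{\max}<\infty$.

*(d).* For almost every $\hat h$, the function $\Phi(\cdot,\hat h)$ is lower semicontinuous, tends to infinity with $p$, and vanishes only at $p^*(\hat h)$. Since $v$ is continuous, the infimum $d(\hat h)$ of $\Phi$ over $\{p:|v(p,\hat h)-v(p^*,\hat h)|\ge\varepsilon/2\}$ is positive. Choose $d_0>0$ with $v_{\max}\Pr[d(\widehat H)<d_0]\le\varepsilon/2$, and take $K_\varepsilon=v_{\max}/d_0$.

## Appendix B: Proof of Theorem 1

The power bound is Lemma 1(b). For the delay we use Kingman's bound [14]: a random walk with step mean $-d<0$ and step variance $s^2$ has expected supremum at most $s^2/(2d)$. Rounding has no effect as $N\to\infty$ with $T$ fixed.

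The normalized buffer has net input $B_t-a_\delta c_t$, with mean $-\delta^{3/2}$ and bounded variance. Its mean content is therefore $O(\delta^{-3/2})$.

Put
$$\zeta_t=\sum_l\log\big(1+p_l^{(k_\delta)}(\widehat H_t)|H_{t,l}|^2\big)-a_\delta c_t,\qquad S_t=\sum_{s\le t}\zeta_s .$$
The steps are i.i.d. with mean $\delta_1=\delta-\delta^{3/2}$, variance $V+o(1)$ and bounded fourth moment. The receiver decodes all admitted bits at each *record*, meaning each $t$ with $S_t>\max_{s<t}S_s$.

At a record, it seeks the unique candidate whose information density on every interval $[s,t]$ exceeds $N(a_\delta\sum_{r=s}^tc_r+N^{-1/4})$. Since $S_t>S_{s-1}$, the true string passes with probability tending to one. At most $2^{Na_\delta\sum_{r=s}^tc_r}$ candidates first differ from it in slot $s$, and their codewords on $[s,t]$ are independent of the output. The probability that one of them passes is at most $2^{-N^{3/4}}$. The error probability thus vanishes for each $T$.

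Let $\tau(x)$ be the mean time for a fresh walk to exceed $x\ge0$. The overshoot is at most the last step, so Wald's identity gives
$$\delta_1\tau(x)\le x+\big(\tau(x)\,\mathbb E\zeta_1^4\big)^{1/4}.$$
Using $y^{1/4}\le\delta^{3/2}y+\delta^{-1/2}$, we obtain, uniformly in $x$,
$$\tau(x)\le(1+o(1))\,\frac{x+O(\delta^{-1/2})}{\delta}.$$

Let $q_t=\max_{s\le t}S_s-S_t$. The bits admitted in slot $t$ add at most $\mathbb E[a_\delta c_t\tau(q_t)]$ to the expected total backlog after their admission. We have $q_t\le q_{t-1}+|\zeta_t|$, and $q_{t-1}$ is independent of $c_t$. Kingman's bound gives $\mathbb Eq_{t-1}\le(V+o(1))/(2\delta)$. The contribution is therefore at most $(\lambda+o(1))V/(2\delta^2)$. Adding the buffer content and dividing by $\lambda$ proves the claim.

## Appendix C: Proof of Lemma 2

Parts (a) and (b) are conditional on $(s,h)$, so that $\|X_u\|^2\le NP_u$.

*(a).* The Gaussian entropy bound gives $I(\mathbf b;Y_t\mid Y^{t-1})\le N\sum_lC_{t,l}$. Known phases do not affect mutual information. If $P_u>0$, then $C_u$ determines $|h_u|$. If $P_u=0$, then $X_u=0$ and $h_u$ is irrelevant.

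*(b).* Put $\gamma=|h_u|^2$. By maximal ratio combining, raising the gain is equivalent to adding an observation $\widetilde Y=\sqrt{\Delta\gamma}\,X_u+\widetilde Z$ with independent unit noise. Thus $N\Delta I=I(\mathbf b;\widetilde Y\mid Y^t)\ge0$. For any estimate $\widehat X(Y^t)$, the Gaussian entropy bound yields
$$\Delta I\le\mathbb E\log\Big(1+\frac{\Delta\gamma}N\,\mathbb E\big[\|X_u-\widehat X\|^2\mid Y^t\big]\Big).\tag{7}$$

Let $e_u=P_u/(1+P_u\gamma)$, so that $\Delta C=\log(1+\Delta\gamma\,e_u)$. The linear estimate $e_u\bar h_uY_u$ has error $X_u/(1+P_u\gamma)-e_u\bar h_uZ_u$. Expanding the square and using $e_u^2\gamma\le P_u/4$ shows that
$$\tfrac1N\|X_u-e_u\bar h_uY_u\|^2\le e_u+\chi,\qquad\mathbb E\chi=0,\qquad\mathbb E|\chi|\le P_u/\sqrt N .$$
Jensen's inequality in (7) now gives $\Delta I\le\Delta C$.

The event $\{R_t<A_{t'}\}$ is determined by $Y^t$. On it, use the linear estimate. Off it, re-encode the delivered bits and project onto the ball of radius $\sqrt{NP_u}$. This second estimate is exact unless a decoding error occurs, and its squared error is always at most $4NP_u$. Substituting in (7) and using $\log(1+x+y)\le\log(1+x)+y\log e$ for $x,y\ge0$ gives (2).

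*(c).* Fix a large $T$. Each integer $NP_u$ has mean $O(N)$ and hence entropy $O(\log N)$. Therefore $\mathsf H(\mathbf b\mid\mathcal S,H)\ge N\mathbb EA_T-O(\log N)$, where $\mathsf H$ denotes entropy. Fano's argument gives
$$\mathsf H(\mathbf b\mid\mathcal S,H,Y^T)\le1+N\mathbb EU_T+NTB_{\max}\Pr[\text{error}].$$
Hence $\mathbb EI_T\ge\mathbb ER_T-o(1)$ as $N\to\infty$.

Next, $\mathbb EU_t\ge(\mathbb EU_T-\lambda(T-t))^+$, so $\sum_t\mathbb EU_t\ge(\mathbb EU_T)^2/(2\lambda)$. Finite delay thus implies $\limsup_N\mathbb EU_T=O(\sqrt T)$, and so $\overline{\lim}\,(\lambda-\mathbb EI_T/T)\le0$.

Finally, $\mathbb E\sum_lC_{t,l}=\mathbb Ec(P_t,\widehat H_t)$, which gives the identity
$$\frac1T\sum_t\mathbb E\Phi(P_t,\widehat H_t)+\kappa\frac{\mathbb EW_T}T=\frac1T\sum_t\mathbb Eg(P_t)-P_\infty+\kappa\Big(\lambda-\frac{\mathbb EI_T}T\Big).$$
Rounding adds at most $L/N$ to $g$, so the right side has $\overline{\lim}$ at most $\kappa\delta$. Both terms on the left are nonnegative.

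## Appendix D: Proof of Theorem 2

Extend $(G_i)$ to an infinite i.i.d. sequence, and put $w_j=w_n$ for $j>n$. Define
$$\bar S_j=\sum_{i\le j}G_i,\qquad S_j=\bar S_j+\mu j,\qquad M_j=\max_{0\le k\le j}S_k,\qquad F_j=w_j-M_j .$$
Let $\rho_j$ be the almost surely unique time at which $M_j$ is attained. Let $\tau=\min\{k:S_k>0\}$, $\mathcal L_r=\{\rho_r=r\}$ and $\pi_r=\Pr[\mathcal L_r]$. Constants $K$ depend only on $\mu$.

A prime denotes differentiation in $\mu$. If an event $\mathcal E$ is a fixed condition on $S_1,\dots,S_j$, then $\Pr[\mathcal E]'=\mathbb E[\bar S_j;\mathcal E]$. For fixed $x$, $\Pr[S_j\le x]$ decays exponentially in $j$, locally uniformly in $\mu$. This and the linear growth of $w$ justify the rearrangements and termwise derivatives below.

*Step 1: Comparison with the running maximum.* Reversing the first $r$ steps preserves $S_r$ and maps $\mathcal L_r$ to $\mathcal A_r=\{S_1,\dots,S_r>0\}$. So $\pi_r$ decreases to a limit $\pi_\infty$. By independence,
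$$\Pr[\rho_j=r]=\pi_r\Pr[\tau>j-r].$$
Sparre Andersen's theorem [15, XII.8] states that $\rho_j$ has the law of the number of positive terms among $S_1,\dots,S_j$. Hence $\mathbb E(j-\rho_j)=\sum_{k=1}^jQ(\mu\sqrt k)$. Letting $j\to\infty$ in the total mass and in the mean of $j-\rho_j$ gives
$$\pi_\infty\mathbb E\tau=1,\qquad\alpha=\pi_\infty\sum_{a\ge0}a\Pr[\tau>a].\tag{8}$$
Gaussian integration by parts gives $\mathbb E[M_j\bar S_j]=\mathbb E\rho_j$. Consequently,
$$\Gamma(w)=\sum_{j\le n}\big(j-\mathbb E[w_j\bar S_j]\big)\ge n\alpha-K-\sum_{j\le n}\mathbb E[F_j\bar S_j].\tag{9}$$

*Step 2: The path before the maximum.* We claim that the laws of the first $r$ steps, given $\mathcal A_r$ and $S_r=s$, can be coupled so that every step is nondecreasing in $s$. The argument is that of Efron [16], with a positivity constraint added.

Let $\varphi_\mu$ be the step density and $f_r$ the subprobability density of $S_r$ on $\mathcal A_r$. Then $f_1=\mathbf 1_{(0,\infty)}\varphi_\mu$ and $f_r=\mathbf 1_{(0,\infty)}(f_{r-1}*\varphi_\mu)$, so every $f_r$ is log-concave. Given $\mathcal A_r$ and $S_r=s$, the variables $S_{r-1}$ and $s-S_{r-1}$ have densities proportional to
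$$f_{r-1}(y)\varphi_\mu(s-y)\qquad\text{and}\qquad f_{r-1}(s-x)\varphi_\mu(x).$$
By log-concavity, both families increase with $s$ in likelihood ratio order. If $S_{r-1}$ is taken at a fixed quantile, then $s-S_{r-1}$ is at the complementary quantile, so both are nondecreasing in $s$. Induction on $r$ proves the claim. By reversal it also holds given $\mathcal L_r$.

The event $\{\rho_j=r\}$ is the intersection of $\mathcal L_r$ with a condition on $G_{r+1},\dots,G_j$. Fix these later variables. On the event, $F_j=w_j-S_r$, which is nonincreasing in each of $G_1,\dots,G_r$. By the claim, its conditional mean given $\mathcal L_r$ and $S_r$ is nonincreasing in $S_r$. Its covariance with $S_r$ given $\mathcal L_r$ is therefore nonpositive. Thus
$$\mathbb E[F_j\bar S_r;\rho_j=r]\le\theta_r\,\mathbb E[F_j;\rho_j=r],\qquad\theta_r=\mathbb E[\bar S_r\mid\mathcal A_r]=\pi_r'/\pi_r .$$

The sequence $\theta_r$ is nondecreasing. Indeed, $\theta_r=\mathbb E[\bar S_{r+1}\mid\mathcal A_r]$, and conditioning further on $S_{r+1}>0$ can only raise this mean. Since $\mathcal A_r\setminus\mathcal A_{r+1}\subseteq\{S_{r+1}\le0\}$, both $\pi_r$ and $\pi_r'$ converge exponentially fast. So $\theta_r$ increases exponentially fast to $\theta=\pi_\infty'/\pi_\infty$.

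Because $F_j\ge-S_r$ on $\{\rho_j=r\}$, replacing $\theta_r$ by $\theta$ for all $j$ and $r$ costs at most $\mathbb E\tau\sum_r(\theta-\theta_r)\mathbb E|S_r|\le K$. We obtain
$$\sum_{j\le n}\mathbb E[F_j\bar S_j]\le K+\sum_{0\le r\le j\le n}T_{rj},\qquad T_{rj}=\mathbb E\big[F_j(\theta+\bar S_j-\bar S_r);\rho_j=r\big].\tag{10}$$

*Step 3: The path after the maximum.* We show that, for each $r$,
$$\sum_{j\ge r}T_{rj}\le0.\tag{11}$$
For $x\ge0$, let $\ell(x)=\sum_{a\ge0}\Pr[M_a\le x]$. Splitting at the maximum gives
$$\ell(x)=\nu(x)\,\mathbb E\tau,\qquad\nu(x)=\sum_{k\ge0}\Pr[\mathcal L_k,\ S_k\le x].$$
Since $\bar S_k\le S_k$, we have $\partial_\mu\nu(x)\le x\nu(x)$, with equality at $x=0$ because $\nu(0)=1$. By (8), $(\mathbb E\tau)'=-\theta\,\mathbb E\tau$. Hence
$$\theta\ell(x)+\partial_\mu\ell(x)\le x\,\ell(x),\quad\text{with equality at }x=0.\tag{12}$$

On $\{\rho_j=r\}$ we have $F_j=F_r+\sum_{k=r+1}^j(w_k-w_{k-1})$. Therefore
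$$\sum_{j\ge r}T_{rj}=\mathbb E[F_r\Theta_r]+\sum_{k>r}\mathbb E[(w_k-w_{k-1})\Theta_k],$$
where
$$\Theta_k=\sum_{j\ge k}\mathbb E\big[(\theta+\bar S_j-\bar S_r)\mathbf 1\{\rho_j=r\}\mid G_1,\dots,G_k\big].$$
This vanishes unless $\rho_k=r$. In that case put $x=S_r-S_k\ge0$. The Markov property and (12) give
$$\Theta_k=(\theta+\bar S_k-\bar S_r)\ell(x)+\partial_\mu\ell(x)\le(\bar S_k-\bar S_r+x)\ell(x)=-\mu(k-r)\ell(x).$$
For $k=r$ equality holds, so $\Theta_r=0$. Since $w_k\ge w_{k-1}$, (11) follows.

*Step 4: The end of the horizon.* If $r\le n<j$ and $\rho_j=r$, then $F_j=F_n$. So (11) yields
$$\sum_{0\le r\le j\le n}T_{rj}\le\mathbb E[F_n\Psi_n],\qquad\Psi_n=-\sum_{r\le n<j}(\theta+\bar S_j-\bar S_r)\mathbf 1\{\rho_j=r\}.$$
Each value $a=j-r$ occurs at most $a$ times in this sum. Hence
$$\|\Psi_n\|_2\le\sum_aa\,\big\|(\theta+\bar S_a)\mathbf 1\{\tau>a\}\big\|_2\le K .$$
By dominated convergence and (8),
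$$\mathbb E\Psi_n\to-\pi_\infty\sum_aa\big(\theta\Pr[\tau>a]+\Pr[\tau>a]'\big)=-\alpha'=\beta .$$

The partial derivatives of $F_n$ lie in $[-1,1]$, so the Gaussian Poincaré inequality gives $\operatorname{Var}F_n\le n$. Also $\mathbb EM_n\ge\mu n$. Combining these facts with (9) and (10), for large $n$,
$$\Gamma(w)\ge n\alpha-(\mathbb Ew_n-\mu n)\,\mathbb E\Psi_n-K\sqrt n .$$
Since $\Psi_n$ does not depend on $w$ and $\mathbb Ew_n\ge0$, this implies (4).

## Appendix E: Proof of Lemma 3

Call the variables $\xi_u$ and let $\xi_u'$ be independent copies. Put $d_u=\xi_u'-\xi_u$. A superscript $(u)$ means that $\xi_u$ is replaced by $\xi_u'$. We use the resampling identity of Stein's method,
$$\mathbb E[\xi_uf]=\tfrac12\mathbb E[d_u(f^{(u)}-f)].$$
By symmetry, it gives
$$\mathbb E[G_i^2-w_jG_i]=\sum_{u\in\text{group }i}\mathbb E\Big[d_u^+\big(d_u-(w_j^{(u)}-w_j)\big)\Big]\ge0.\tag{13}$$

Suppose that (5) fails along a sequence with $\eta\to0$. By (13), $\mathbb Ew_n$ is bounded along it. The Efron–Stein inequality gives $\operatorname{Var}w_j\le n(1+\eta)$, so $w$ is bounded in $L^2$. The vector $G$ is bounded in $L^4$.

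Pass to a subsequence on which $(G,w)$ converges in law to $(G^\infty,w^\infty)$. By Lyapunov's theorem, $G^\infty$ is standard Gaussian. By uniform integrability, $\mathbb Ew_j$ and $\mathbb E[w_jG_i]$ converge to their limiting values. Put $\hat w_j(z)=\mathbb E[w_j^\infty\mid G^\infty=z]$.

Let $\psi\ge0$ be smooth with compact support in $\mathbb R^n$. Summing over $u$ in group $i$,
$$\mathbb E[w_j\psi(G)G_i]=\tfrac12\sum_u\mathbb E\big[d_u(w_j^{(u)}-w_j)\psi(G^{(u)})\big]+\tfrac12\sum_u\mathbb E\big[d_uw_j\big(\psi(G^{(u)})-\psi(G)\big)\big].$$
The moment assumptions give $\frac12\sum_ud_u^2\to1$ and $\sum_u|d_u|^3\to0$ in $L^2$. The first term on the right therefore lies between $0$ and $\mathbb E\psi(G)+o(1)$, and it vanishes if $i>j$. By Taylor's formula, the second is $\mathbb E[w_j\partial_i\psi(G)]+o(1)$. Under the Gaussian law we conclude that
$$0\le\mathbb E\big[\hat w_j\,(z_i\psi-\partial_i\psi)\big]\le\mathbf 1\{i\le j\}\,\mathbb E\psi .$$

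Thus the distributional derivative $\partial_i\hat w_j$ lies in $[0,1]$, and is zero for $i>j$. The $\hat w_j$ consequently have Lipschitz versions. These inherit $0\le\hat w_1\le\dots\le\hat w_n$, so they form a monotone family. This family violates (4), a contradiction.

## Appendix F: Proof of Theorem 3

The upper bound follows from Theorem 1, because $k_\delta$ is continuous and tends to $\kappa$.

For the lower bound, take any scheme with $\bar g\le P_\infty+\kappa\delta$ and $\bar d<\infty$. Fix $\mu$ and $\varepsilon$, and choose $n$ by Theorem 2. Below, $o(1)$ refers to $\delta\to0$ and is uniform over schemes.

Put $m=\lfloor\mu^2V/\delta^2\rfloor$. Divide time into windows, each consisting of $n$ blocks of $m$ slots. Write $\langle\cdot\rangle$ for the average over the $\lfloor T/(nm)\rfloor$ complete windows, followed by $\overline{\lim}$.

*Step 1: A monotone family in each window.* Consider a window with block boundaries $t_0<\dots<t_n$. Condition on $\mathcal S$ and the gains up to $t_0$, and set
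$$\xi_u=\frac{C_u-\mathbb E[C_u\mid\mathcal S]}{\sqrt{Vm}},\qquad w_j=\frac{W_{t_j}-W_{t_0}}{\sqrt{Vm}} .$$
By Lemma 2(a) and (b), $w$ is a monotone family whose groups are the blocks. Lemma 1(c) supplies the moment condition of Lemma 3. The conditional variance of $G_i$ is
$$v_i=\frac1{Vm}\sum_{t\in\text{block }i}v(P_t,\widehat H_t).$$
Lemma 1(d), Lemma 2(c) and the law of large numbers give $\langle\mathbb E|v_i-1|\rangle=o(1)$. Thus (5) holds outside an event of average probability $o(1)$, and on that event its left side is nonnegative. Lemma 2(c) also gives $\langle\mathbb Ew_n\rangle\le nm\delta/\sqrt{Vm}\le n\mu$. Therefore
$$\langle\mathbb E\Gamma\rangle\ge n\big(\alpha-(2+\mu)\varepsilon\big)-o(1).\tag{14}$$

*Step 2: From total lag to undelivered data.* Let $\mathcal E_{ij}=\{R_{t_j}<A_{t_i}\}$. When $d_u>0$, the factor $d_u-(w_j^{(u)}-w_j)$ in (13) equals $\Delta I/\sqrt{Vm}$, where $\Delta I$ is as in Lemma 2(b) with $t=t_j$.

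As $N\to\infty$, the last term of (2) tends to zero in probability, because $P_u$ has bounded mean. That term may be capped at $\Delta C$, and $(\Delta C)^2$ is uniformly integrable by Lemma 1(c). Its contribution to (13) therefore vanishes.

It follows that the $(i,j)$ term of $\mathbb E\Gamma$ is at most $\mathbb E[J_i\mathbf 1_{\mathcal E_{ij}}]$ plus a quantity that vanishes as $N\to\infty$, where $J_i=\sum_{u\in\text{block }i}(d_u^+)^2$. The variable $J_i$ has conditional mean $v_i$ and conditional variance $O(1/m)$. Hence $\langle\mathbb E|J_i-1|\rangle=o(1)$, and
$$\langle\mathbb E\Gamma\rangle\le\Big\langle\sum_{i\le j}\Pr[\mathcal E_{ij}]\Big\rangle+o(1).\tag{15}$$

*Step 3: From undelivered data to delay.* For fixed $j$, the events $\mathcal E_{ij}$ increase with $i$. So every slot $t$ of block $j$ satisfies
$$U_t\ge(A_{t_{j-1}}-R_{t_j})^+\ge\sum_{i=1}^{j-2}\mathbf 1_{\mathcal E_{ij}}\,(A_{t_{i+1}}-A_{t_i}).$$
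As $N\to\infty$, each block of arrivals differs from $\lambda m$ by $O(\sqrt m)$ in $L^1$. Sum over the window and divide by $\lambda m^2$. At most $2n$ pairs have $i\in\{j-1,j\}$, so
$$\Big\langle\sum_{i\le j}\Pr[\mathcal E_{ij}]\Big\rangle\le n\Big(\frac{\bar d}m+2\Big)+o(1).\tag{16}$$

Combining (14)–(16) gives $\bar d/m\ge\alpha-2-(2+\mu)\varepsilon-o(1)$. Let $\delta\to0$ and then $\varepsilon\to0$. By (3),
$$\liminf_{\delta\downarrow0}\frac{\delta^2D^*(P_\infty+\kappa\delta)}V\ge\mu^2(\alpha-2)\ge\frac12-\frac52\mu^2 .$$
Letting $\mu\to0$ proves the lower bound. Formula (6) follows by monotone inversion.

## Appendix G: Proof of Corollary 1

Couple the models by $\widehat H=\sqrt{1-\sigma_e^2}\,H^0$, with $H^0$ standard complex Gaussian. The construction in Appendix A also applies at $\sigma_e=0$. At each point $(k,0)$ its policy is almost surely jointly continuous in $(k,\sigma_e)$. Strict monotonicity of the mean rate then gives $\kappa\to\kappa^0$, the perfect-CSIT price, and $p^*\to p^0(H^0)$ almost surely.

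On $\mathbb C=\mathbb R^2$, the function $z\mapsto\log(1+p|z|^2)$ has gradient norm
$$\frac{2p|z|\log e}{1+p|z|^2}\le\sqrt p\,\log e .$$
Each real component of the error has variance $\sigma_e^2/2$, and the powers are bounded. Dominated convergence gives
$$\frac V{\sigma_e^2}\to2(\log e)^2\,\mathbb E\sum_l\frac{(p_l^0)^2|H_l^0|^2}{(1+p_l^0|H_l^0|^2)^2}.$$
Wherever $p_l^0>0$, water-filling gives $1+p_l^0|H_l^0|^2=\kappa^0|H_l^0|^2\log e$. Hence $\kappa^2V/(2\sigma_e^2)\to\mathbb E\sum_l(p_l^0)^2/|H_l^0|^2$, and (6) completes the proof.

## Appendix H: Proof of Theorem 4

Let $C_t$ indicate that slot $t$ is received, and put $V=p_e(1-p_e)$.

*Converse.* Define $I_t$ and $W_t$ as before, with $N=1$, conditioning on $\omega$ and the erasure pattern. Each slot adds at most $C_t$ to $I_t$, so Lemma 2(a) holds. Restoring an erased slot $u\le t$ raises $I_t$ by $\mathsf H(X_u\mid Y^t)$. Since the decoder never errs, this entropy is at most the conditional probability of $\{R_t<A_u\}$. So Lemma 2(b) holds with no remainder.

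Also $\mathbb EI_T\ge\mathbb ER_T$. As in Appendix C, finite delay then gives $\limsup_T\mathbb EW_T/T\le\delta$. Appendix F now applies, with $v_i=1$ and $\lambda m+O(1)$ arrivals per block.

*Achievability.* The decoder releases the longest prefix determined by the received parities. Put $S_t=\sum_{s\le t}(C_s-\lambda)$.

The bits that have arrived by slot $u$ are undetermined at time $t\ge u$ only if all received parities annihilate some vector whose first nonzero entry arrived in a slot $s\le u$. For each $s$ there are at most $2^{\lambda(t-s+1)+1}$ such vectors. Each is annihilated with probability $2^{-(C_s+\dots+C_t)}$. Given the erasures, the failure probability is therefore at most
$$2^{1+x_u-(S_t-S_u)},\qquad x_u=\log\sum_{s=0}^u2^{S_s-S_u}.$$

Let $t_k$ be the first time after $u$ at which $S_t-S_u>x_u+1+k$. The conditional failure probability at $t_k$ is at most $2^{-k}$. Overshoots are at most one, so by Wald's identity the mean wait is at most
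$$\mathbb E(t_0-u)+\sum_{k\ge0}2^{-k}\,\mathbb E(t_{k+1}-t_k)\le\frac{\mathbb Ex_u+6}\delta .$$
Finally,
$$x_u\le\max_{s\le u}\big(S_s-S_u+\delta^{3/2}(u-s)\big)+\log\sum_{k\ge0}2^{-\delta^{3/2}k}.$$
Kingman's bound gives $\mathbb Ex_u\le V/(2(\delta-\delta^{3/2}))+O(\log(1/\delta))$. The average delay is thus at most $(1+o(1))V/(2\delta^2)$.
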